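# When Does More Information Shorten a Credible Belt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roe and Woodroofe use a uniform prior to set shortest credible intervals for a non-negative signal $\theta$, observed with a normal error or over a known Poisson background, possibly with marked events. We ask whether more information can be expected to shorten these intervals. Let $\Lambda$ be the length at credible level $1-\epsilon$. If $\theta=0$, then $\Lambda^p$ is a supermartingale as data accumulate, for $0<p\le 1+\ln(1/\epsilon)$, and this exponent is best possible. If future data are instead predicted from the posterior, then $\Lambda$ is always a supermartingale if and only if $\epsilon\le e^{-2}$. Better marks, unlike more data, can increase the expected length at $\theta=0$, at every level. For the one-sided upper limit, the expectation at $\theta=0$ cannot be raised by better marks, nor by independent data in any model with log-concave likelihoods. For $\epsilon\le e^{-3/2}$ this expectation obeys a sharp bound of Cramér–Rao type in the Poisson problem.

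## I. Introduction

A search experiment can be improved in two ways. It can run longer, or it can measure variables that better distinguish signal from background. Designs are often ranked by the limit expected when there is no signal, which Feldman and Cousins [1] call the sensitivity. This ranking presumes that an improvement cannot make the expected result worse.

We examine that presumption for the Bayesian intervals of Roe and Woodroofe [2], with known background. When there is no signal, it is correct for the one-sided limit under both kinds of improvement. For the length of the shortest interval, it is correct for the first kind and false for the second. The inequalities hold for samples of every size.

We first describe the intervals and the earlier work. The results are in Sections IV and V, and the proofs are in the Appendix.

## II. The Roe–Woodroofe Intervals

In the continuous example, $x$ is normal with mean $\theta\ge0$ and known variance $1/I$. The likelihood ratio against $\theta=0$ is
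$$K(\theta)=\exp\left(Ix\theta-\tfrac12 I\theta^2\right).\tag{1}$$

In the Poisson example, the expected numbers of signal and background events are $\sigma\theta$ and $b$, where $\sigma,b>0$ are known. Each event carries a mark, with known density $g$ for signal and $h$ for background. We assume that $g=0$ wherever $h=0$. With $\rho=\sigma g/(bh)$,
$$K(\theta)=e^{-\sigma\theta}\prod_{k=1}^n(1+\rho_k\theta).\tag{2}$$
When $\theta=0$, the $\rho_k$ form a Poisson process on $[0,\infty)$. Its intensity $\nu$ has total mass $b$ and satisfies $\int\rho\,d\nu=\sigma$, so $\nu$ specifies the experiment. A *count* is the case $g=h$, in which $\nu=b\,\delta_{\sigma/b}$.

Any combination of independent runs of these two types has its likelihood ratio in the class $\mathcal L$ of integrable functions on $[0,\infty)$ of the form
$$L(\theta)=e^{\alpha\theta-\beta\theta^2}\prod_{k=1}^n(1+\rho_k\theta),\qquad \beta,\rho_k\ge0.$$
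For the uniform prior, the posterior density is $q=L/M(L)$, where $M(L)=\int_0^\infty L\,d\theta$.

Fix $0<\epsilon<1$. Roe and Woodroofe report the shortest interval of posterior probability $1-\epsilon$; see also Kraft, Burrows and Nousek [3] for counts. We write $\Lambda(L)$ for its length. We write $z(L)$ for the one-sided upper limit, the $1-\epsilon$ quantile of $q$. The two agree when the interval starts at zero. Throughout,
$$c=\ln(1/\epsilon).$$
If $\sigma=1$ and no events are seen, then $\Lambda=z=c$ for every $b$. This was a principal motive for the procedure. The frequentist analysis in [2], and its refinement by Marchand et al. [4], concern coverage.

## III. The Blackwell–DeGroot Approach and Its Successors

A procedure that is re-optimized for a fixed risk cannot suffer from extra information, since it may discard it (Blackwell [5]). This applies to Pratt's intervals [6], which minimize the expected length at a chosen parameter value. The credible intervals solve a different problem, because their probability is constrained separately for each data set.

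DeGroot [7] showed that a function of the posterior decreases in predictive expectation under every experiment exactly when it is concave. This covers the variance and the entropy. It does not cover $\Lambda$, although the predictive mean of $\Lambda$ is a standard criterion for choosing a sample size [8].

The closest result that we know is due to Kartik, Lee and Suen [9]. For experiments with monotone likelihood ratio, an observer whose prior is lower in the likelihood ratio order expects more information to lower another observer's posterior mean of any increasing function. Hart and Rinott [10] show that expected posterior probabilities at a fixed true parameter can otherwise rise and fall many times with the sample size. Both papers treat linear functionals of the posterior, which $z$ and $\Lambda$ are not. For the classical normal and gamma confidence intervals, monotonicity of the mean length was proved by Kagan and Malinovsky [11].

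## IV. Additional Data

Suppose that past data have produced $L$, and that an independent run with likelihood ratio $K$ is planned. We hold $L$ fixed. Let $E_0$ denote expectation over the new run when $\theta=0$. Let $E_*$ denote expectation when $\theta$ is drawn from the present posterior.

### A. The Continuous and Poisson Examples

Let $L\in\mathcal L$, and let $K$ be of type (1) or (2). Theorem 1 shows that
$$E_0\,\Lambda(LK)^p\le\Lambda(L)^p\qquad\text{for }0<p\le c+1,\tag{3}$$
and, provided that $\epsilon\le e^{-2}$,
$$E_*\,\Lambda(LK)^p\le\Lambda(L)^p\qquad\text{for }0<p\le c-1.\tag{4}$$
The same inequalities hold for $z$.

Thus $\Lambda^{c+1}$ is a supermartingale along any sequence of such runs when there is no signal. By the maximal inequality, the probability that the length ever reaches $k$ times its present value is then at most $k^{-(c+1)}$. For a 90% interval the exponent is 3.30, and the chance of ever doubling is below 0.102.

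### B. The Case of No Events

Both exponents are determined by the situation that motivated [2]. Suppose that a count with $\sigma=1$ and $b>1$ has seen no events, so that $L=e^{-\theta}$. Extend the run by a small fraction $t$.

If nothing more is seen, the length becomes $c/(1+t)$. If one event is seen, the posterior is still decreasing, and as $t\to0$ the length tends to the positive solution of
$$z_1=c+\ln\left(1+\frac{z_1}{b+1}\right).$$
For large $b$ this is $z_1=c+c/b-c^2/(2b^2)+O(b^{-3})$. To first order in $t$, one event has probability $bt$ under $E_0$ and $(b+1)t$ under $E_*$. Two or more events contribute $O(t^2)$. Hence, at $t=0$,
$$\frac{d}{dt}E_0\Lambda^p=b(z_1^p-c^p)-pc^p=\frac{pc^p}{2b}(p-c-1)+O(b^{-2}),\tag{5}$$
$$\frac{d}{dt}E_*\Lambda^p=(b+1)(z_1^p-c^p)-pc^p=\frac{pc^p}{2b}(p-c+1)+O(b^{-2}).\tag{6}$$
The same formulas hold for $z$. Taking $b$ large shows that (3) fails for every $p>c+1$, and that (4) fails for every positive $p>c-1$.

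In particular, a Bayesian can always expect further running not to lengthen the interval if and only if the level is at least $1-e^{-2}\approx86.5\%$. The failure does not need a large background. For $b=3$ and $p=1$, the derivative in (6) is about $-0.16$ at the 90% level and $+0.10$ at the 68% level.

### C. Log-Concave Likelihoods

For the one-sided limit with $p=1$, the special form of the examples is not needed. Let $L$ be any log-concave function with $0<M(L)<\infty$. Let the new observation have any density that is log-concave in $\theta\ge0$. Theorem 2 shows that, at every level,
$$E_0\,z(LK)\le z(L).\tag{7}$$
This includes location families with log-concave errors and exponential families in the natural parameter. Any log-concave prior may be absorbed into $L$.

## V. Better Background-Signal Separation

### A. The Upper Limit

For a Poisson experiment and $y\ge0$, let
$$C(y)=\int(\rho-y)_+\,d\nu=\int(\sigma g-ybh)_+\,dx.$$
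This is the maximum, over all cuts on the marks, of the accepted signal per unit $\theta$ minus $y$ times the accepted background. Call experiment 2 *better* than experiment 1 if $C_2(y)\ge C_1(y)$ for all $y\ge0$.

This holds if every cut in experiment 1 is matched by a possibly randomized cut in experiment 2 with at least as much signal and no more background. For example, experiment 1 may arise from experiment 2 by binning or smearing the marks, losing events, or adding background. Theorem 3 shows that if experiment 2 is better, then
$$E_0\,z(K_2)^p\le E_0\,z(K_1)^p\qquad\text{for }0<p\le c+1.\tag{8}$$
In particular, the full likelihood (2) gives an expected limit at least as good as any fixed cut followed by a count.

### B. A Cramér–Rao Bound

We can also bound how much the marks help. Take $\sigma=1$, and let $U(b)$ be the expected limit, at $\theta=0$, of a count with background $b$. Suppose that the Fisher information at zero, $I=\int\rho^2d\nu$, is finite, and put
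$$b_*=\frac1I=\frac{b}{\int g^2/h\,dx}.$$
For $\epsilon\le e^{-3/2}\approx0.223$, Theorem 4 gives
$$\frac{\kappa}{\sqrt I}\le U(b_*)\le E_0\,z(K)\le U(b),\qquad \kappa=\frac{\phi[\Phi^{-1}(1-\epsilon)]}{\epsilon},\tag{9}$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. At the 90% level, $\kappa=1.755$.

So marks are worth at most a reduction of the background by the factor $\int g^2/h\,dx$. The left side of (9) is the expected limit in the continuous example with the same information. At these levels, the normal approximation therefore never overstates the expected limit.

### C. The Shortest Interval

In view of (3) and (8), one might expect (8) to hold for $\Lambda$. It does not. Theorem 5 gives, for every $\epsilon$, an experiment with three mark values in which merging two of them strictly decreases $E_0\Lambda$.

The reason is that a very signal-like event suppresses the posterior near zero. Making such an event still more signal-like moves the posterior upward, but can shorten the interval.

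## VI. Concluding Remarks

Roe and Woodroofe note that the optimality of their intervals depends on the metric. So does monotonicity, within a range that we have determined exactly. The upper limit for $\theta^p$ is $z^p$. Ranking Poisson experiments by its background-only expectation respects every improvement precisely when $p\le1+\ln(1/\epsilon)$.

Our results concern means rather than medians, and they do not allow nuisance parameters. We have not settled whether the expected length is monotone in the running time at a fixed $\theta>0$, or whether the first two inequalities in (9) persist for $\epsilon>e^{-3/2}$.

## Appendix: Proofs of the Monotonicity Theorems

### A. The Effect of One Event

Call $L$ *regular* if it is positive, smooth, log-concave and integrable on $[0,\infty)$. Members of $\mathcal L$ are regular. We use three standard facts [12]: an integrable log-concave function has an exponentially decreasing tail, its tail integral is log-concave, and convolution preserves log-concavity.

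If regular functions converge pointwise to a regular function, concavity of their logarithms eventually gives a common exponential envelope. They then converge in $L^1$, and $M$, $z$ and $\Lambda$ converge.

Posterior means are written $\langle\cdot\rangle$. For regular $L$, put
$$T(\theta)=\int_\theta^\infty q,\qquad \eta=q/T,\qquad \lambda=-q'/q.$$
Both $\eta$ and $\lambda$ are nondecreasing. Since $\eta'=\eta(\eta-\lambda)$, we also have $\lambda\le\eta$.

**Lemma 1:** *Let $L$ be regular, and let the bounded interval $[\ell,u]$ have posterior probability $1-\epsilon$. Let $W$ be increasing and concave with $W(0)=0$, and put $A=\langle W\mid\theta>u\rangle-\langle W\rangle$. Then*
$$(u-\ell)\eta(u)\ge c,\qquad 0\le A\le W(u).\tag{A1}$$
*If $c\ge1$, then also*
$$(1-1/c)A\le W(u)-\langle W\rangle.\tag{A2}$$

Proof: Since $T(u)\le\epsilon$,
$$(u-\ell)\eta(u)\ge\int_\ell^u\eta=\ln\left(1+\frac{1-\epsilon}{T(u)}\right)\ge c.$$
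Let $\xi$ be the inverse of the convex function $-\ln T$. Then $w=W\circ\xi$ is increasing and concave, with $w(0)=0$. Let $Y$ be a standard exponential variable and $y=-\ln T(u)\ge c$. Then
$$\langle W\rangle=Ew(Y),\qquad\langle W\mid\theta>u\rangle=Ew(y+Y),\qquad W(u)=w(y).$$
The bounds on $A$ follow from $w(Y)\le w(y+Y)\le w(y)+w(Y)$. For $c\ge1$, Jensen's inequality gives
$$(1-1/c)\,Ew(y+Y)+(1/c)\,Ew(Y)\le w(y+1-y/c)\le w(y),$$
which is (A2). ◇

**Lemma 2:** *Let $L$ be regular. Let $J=[\ell,u_0]$ be a bounded interval of posterior probability $1-\epsilon$ with*
$$\langle\theta\mid J\rangle\le\langle\theta\mid J^c\rangle.\tag{A3}$$
*For $\rho\ge0$, put $L_\rho=(1+\rho\theta)L$. Choose $u(\rho)$ so that $[\ell,u(\rho)]$ has posterior probability $1-\epsilon$ under $L_\rho$, and put $d=u-\ell$. Then, as functions of $\rho$:*

*(i) $d^p$ is nondecreasing and concave for $0<p\le c+1$;*

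*(ii) $M(L_\rho)\,d^p$ is concave for $1\le p\le c-1$;*

*(iii) $u'''\ge0$ if $\ell=0$ and $c\ge3/2$.*

Proof: The increasing factor $1+\rho\theta$ does not decrease the probability of $[\ell,\infty)$. So $u(\rho)$ is finite, and it is smooth by the implicit function theorem. It solves $F(u)+\rho G(u)=0$, where
$$F(u)=\int_\ell^uL-(1-\epsilon)\int_0^\infty L,\qquad G(u)=\int_\ell^u\theta L-(1-\epsilon)\int_0^\infty\theta L.$$
Both functions are increasing. We have $F(u_0)=0$, and $G(u_0)\le0$ by (A3). Hence $u(\rho)\ge u_0$, so $F(u)\ge0$ and $G(u)\le0$. Therefore $u'=-G(u)/L_\rho(u)\ge0$.

Now fix $\rho$, and let $q,\eta,\lambda$ and $\langle\cdot\rangle$ refer to $L_\rho$. We have $L_{\rho+s}=(1+sW)L_\rho$, where $W=\theta/(1+\rho\theta)$ satisfies the conditions of Lemma 1. Thus
$$\int_\ell^{u(\rho+s)}(1+sW)q=(1-\epsilon)(1+s\langle W\rangle).\tag{A4}$$
One differentiation at $s=0$ gives
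$$q(u)u'=\int_0^\ell(W-\langle W\rangle)q+T(u)A.$$
The integral is non-positive because $W$ increases. From here on, $\eta$, $\lambda$, $W$ and their derivatives are evaluated at $u$. We obtain
$$\lambda u'\le\eta u'\le A\le W,\qquad u'/d\le A/c.\tag{A5}$$

A second differentiation of (A4) gives $u''=u'(\lambda u'-2W)$. So $(d^p)''=p\,d^{p-1}u'B$, where, for $p\ge1$,
$$B=\lambda u'+(p-1)\frac{u'}d-2W\le\left(1+\frac{p-1}c\right)A-2W.$$
If $p\le c+1$, then $B\le2A-2W\le0$. This proves (i) for $p\ge1$, and smaller $p$ follow by composition with a concave power.

If $1\le p\le c-1$, then $B+2\langle W\rangle\le2(1-1/c)A-2(W-\langle W\rangle)\le0$ by (A2). Since $M'=M\langle W\rangle$ and $M''=0$,
$$(Md^p)''=Mp\,d^{p-1}u'\,(B+2\langle W\rangle)\le0.$$
This proves (ii).

A third differentiation of (A4) gives
$$u'''=3(\lambda u'-W)u''-(\lambda^2-\lambda')u'^3-3(W'-\lambda W)u'^2.$$
With $v=\lambda u'\le W$, this becomes
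$$u'''=u'\left[2(W-v)(2W-v)+\lambda'u'^2+2W^2-3W'u'\right].$$
The first two terms in the bracket are non-negative. If $\ell=0$, then $W'\le W/u$ and (A5) give $W'u'\le W^2/c$. This proves (iii). ◇

Condition (A3) is automatic when $\ell=0$. The next lemma supplies it for two-sided intervals.

**Lemma 3:** *If $L\in\mathcal L$, the shortest interval $J=[\ell,u]$ satisfies (A3).*

Proof: Suppose that $\ell>0$. Then $q(\ell)=q(u)$ and $\lambda(\ell)<0<\lambda(u)$. Hence $\int_J\lambda q=0$ and $\int_{J^c}\lambda q=q(0)>0$. The function
$$\lambda=-\alpha+2\beta\theta-\sum_k\frac{\rho_k}{1+\rho_k\theta}$$
is concave. Let $\chi$ be the affine function that agrees with it at $\ell$ and $u$. Then $\chi\le\lambda$ on $J$ and $\chi\ge\lambda$ off $J$, so $\langle\chi\mid J\rangle\le0\le\langle\chi\mid J^c\rangle$. Since $\chi$ has positive slope, (A3) follows. ◇

We also need the derivative of $\Lambda$ along the families $L^{(s)}=e^{s\theta}L$ and $L^{(s)}=(s+\theta)L$, where $L\in\mathcal L$, and $s\ge0$ in the second family. Let $d(\ell,s)$ be the length of the credible interval with lower end $\ell$. Its minimizer $\ell_s$ is unique, hence continuous in $s$, and $d$ is smooth near $(\ell_s,s)$. The usual envelope argument,
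$$d(\ell_t,t)-d(\ell_t,s)\le\Lambda(L^{(t)})-\Lambda(L^{(s)})\le d(\ell_s,t)-d(\ell_s,s),$$
shows that $\Lambda$ is continuously differentiable and may be differentiated with $\ell$ held fixed. This gives
$$\frac{d}{ds}\Lambda(L^{(s)})=\frac{\operatorname{Cov}_q\left(1_{J^c},\,\partial_s\ln L^{(s)}\right)}{q(u)}.\tag{A6}$$

For any functional $V$, write $DV(L)=\partial_sV(e^{s\theta}L)|_{s=0}$.

### B. Additional Data

**Theorem 1:** *Let $L\in\mathcal L$, and let $K$ be of type (1) or (2). Then (3) holds for every $\epsilon$, and (4) holds for $\epsilon\le e^{-2}$. Both hold with $z$ in place of $\Lambda$. Neither exponent can be increased.*

Proof: Sharpness was shown in (5) and (6). The predictive law has density $M(LK)/M(L)$ with respect to the law at $\theta=0$. It therefore suffices to prove that $E_0V(LK)\le V(L)$ in two cases:

- $V=\Lambda^p$ with $0<p\le c+1$;
- $V=M\Lambda^p$ with $1\le p\le c-1$.

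Exponents below 1 in (4) then follow from Jensen's inequality.

By Lemma 3, we may apply Lemma 2 to the shortest interval. We have $\Lambda(L_\rho)\le d(\rho)$, with equality at $\rho=0$, and $d'(0)=D\Lambda(L)$ by (A6). A concave function lies below its tangent, so
$$V((1+\rho\theta)L)\le V(L)+\rho\,DV(L)\qquad(L\in\mathcal L,\ \rho\ge0).\tag{A7}$$
With $z$ in place of $\Lambda$, the same inequality follows by taking $\ell=0$.

In the Poisson case, give the events independent uniform arrival times in $[0,1]$. Let $K_t$ be the likelihood ratio up to time $t$, and $N_t$ the number of events. We claim that
$$E_0[V(LK_t);\,N_t<j]\le V(L)$$
for all $j$, $t$ and $L\in\mathcal L$. This is trivial for $j=0$. Put $f(s)=V(e^{-\sigma s\theta}L)$, so that $f'(s)=-\sigma DV(e^{-\sigma s\theta}L)$. Condition on the first event, apply the claim for $j$, and then use (A7):
$$\begin{aligned}E_0[V(LK_t);N_t<j+1]&\le e^{-bt}f(t)+\int_0^te^{-bs}\!\int V\big((1+\rho\theta)e^{-\sigma s\theta}L\big)\,\nu(d\rho)\,ds\\&\le e^{-bt}f(t)+\int_0^te^{-bs}[bf(s)-f'(s)]\,ds=f(0).\end{aligned}$$
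This proves the claim by induction. Let $j\to\infty$ at $t=1$.

For the continuous case, take counts with $b=I/\rho^2$ and $\sigma=I/\rho$, and let $\rho\to0$. Their log likelihood ratios are
$$\rho(n-b)\theta+n[\ln(1+\rho\theta)-\rho\theta].\tag{A8}$$
By the central limit theorem and Skorokhod's representation, we may suppose that $\rho(n-b)\to Ix$ almost surely along a sequence, where $x$ is normal with mean $0$ and variance $1/I$. Then $n\rho^2\to I$, and (A8) converges pointwise to the logarithm of (1). Fatou's lemma completes the proof. ◇

**Theorem 2:** *Let $L$ be log-concave on $[0,\infty)$, with $0<M(L)<\infty$. Let $K$ be a random log-concave function with $K(0)=1$ and $E_0K(\theta)\le1$ for all $\theta\ge0$. Then (7) holds, where $z(LK)$ is read as $0$ if $M(LK)=0$.*

Proof: Put $M(s)=M(e^{s\theta}L)$ and $z(s)=z(e^{s\theta}L)$. The set on which $M(s)$ is finite is open, because of the exponential tails, and on it $M(s)$ increases continuously from $0$ to $\infty$. Hence $z(s)=\zeta(M(s))$ for a nondecreasing function $\zeta$ on $(0,\infty)$.

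We first show that $\zeta$ is concave. Suppose that $L$ is regular. Since $e^{s\theta}L$ is again regular, it suffices to check at $s=0$ that
$$z''\le z'\,m_2/m_1,\qquad m_j=\langle\theta^j\rangle.$$
Put $A_j(y)=\langle\theta^j\mid\theta>y\rangle-m_j$. Differentiate the identity $\int_{z(s)}^\infty e^{s\theta}q=\epsilon\int_0^\infty e^{s\theta}q$ twice. With all functions evaluated at $z$, and using $\lambda\le\eta$, we get
$$\eta z'=A_1,\qquad \eta z''=\lambda z'A_1-2zA_1+A_2\le A_1^2-2zA_1+A_2.$$
It is therefore enough to prove, for fixed $q$ and all $y\ge0$, that
$$\Psi(y)=\frac{m_2}{m_1}A_1(y)-A_1(y)^2+2yA_1(y)-A_2(y)\ge0.$$

Clearly $\Psi(0)=0$. Let $r_j(y)=\langle(\theta-y)^j\mid\theta>y\rangle$. Then $A_1'=\eta r_1$ and $A_2'=\eta(2yr_1+r_2)$, so
$$\Psi'=\eta r_1\left(\frac{m_2}{m_1}-\frac{r_2}{r_1}\right)+2A_1(1-\eta r_1).$$
Here $A_1\ge0$, and $\eta r_1\le1$ because $\eta$ is nondecreasing. Moreover, $T_1(y)=\int_y^\infty T$ is log-concave, so the ratio
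$$\frac{r_2}{r_1}=\frac{2\int_y^\infty T_1}{T_1(y)}$$
is nonincreasing. Its value at $y=0$ is $m_2/m_1$. Thus $\Psi'\ge0$, and $\zeta$ is concave.

For general $L$, extend it by zero, convolve it with a centered normal density of variance $1/j$, and restrict to $[0,\infty)$. The resulting $L_j$ are regular, and $e^{s\theta}L_j\to e^{s\theta}L$ in $L^1$ whenever $M(s)<\infty$. The concavity inequality for any three values of $s$ passes to the limit.

Now $E_0M(LK)\le M(L)$, so $M(LK)$ is almost surely finite. If it is positive, choose $s$ with $M(s)=M(LK)$. The function $\ln K-s\theta$ is concave and vanishes at zero. Hence $LK-e^{s\theta}L$ is first non-negative and then non-positive, and its integral is zero. The posterior from $LK$ is therefore stochastically smaller than that from $e^{s\theta}L$, and
$$z(LK)\le\zeta(M(LK)).$$
This also holds when $M(LK)=0$, with $\zeta(0)=\zeta(0+)$. Jensen's inequality now gives $E_0z(LK)\le\zeta(M(L))=z(L)$. ◇

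### C. Better Separation

For $K$ of the form (2), the posterior is a mixture of gamma densities with rate $\sigma$ and shapes $1,\dots,n+1$. With Markov's inequality and (A5), this gives
$$\frac1\sigma\le\langle\theta\rangle\le\frac{n+1}\sigma,\qquad\Lambda\le z\le\frac{n+1}{\sigma\epsilon},\qquad0\le Dz\le\frac{z^2}c.\tag{A9}$$

Let $V=z^p$ and $\nu_{(t)}=(1-t)\nu_1+t\nu_2$. Let $E_{(t)}$ denote background-only expectation in the experiment $\nu_{(t)}$, whose parameters are $b_t$ and $\sigma_t$. Then
$$E_{(t)}V=e^{-b_t}\sum_{n\ge0}\frac1{n!}\int V\Big(e^{-\sigma_t\theta}\prod_{k\le n}(1+\rho_k\theta)\Big)\,d\nu_{(t)}^{\otimes n}.$$
The bounds (A9) permit differentiation term by term. The result is a form of the standard perturbation formula for Poisson processes [13]:
$$\frac d{dt}E_{(t)}V=E_{(t)}\int R(\rho)\,(\nu_2-\nu_1)(d\rho),\tag{A10}$$
where
$$R(\rho)=V((1+\rho\theta)K)-V(K)-\rho\,DV(K).$$
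The three terms come from differentiating $\nu_{(t)}^{\otimes n}$, $b_t$ and $\sigma_t$, respectively. Note that $R(0)=R'(0)=0$.

**Theorem 3:** *If two Poisson experiments satisfy $C_2\ge C_1$ on $[0,\infty)$, then (8) holds. The exponent cannot be increased.*

Proof: By Lemma 2(i), $R''\le0$. Since $R(\rho)=\int_0^\infty(\rho-y)_+R''(y)\,dy$,
$$\int R\,d(\nu_2-\nu_1)=\int_0^\infty R''(y)[C_2(y)-C_1(y)]\,dy\le0.$$
Now integrate (A10) over $0\le t\le1$.

For sharpness, let $p>c+1$. Let experiment 1 be a count with $\sigma=1$ and background $b_0$. Let experiment 2 consist of this count and, as a separate channel, the additional run of Section IV B. As $b_0\to0$, the two expectations tend to $c^p$ and $E_0z(e^{-\theta}K)^p$. By (5), the second is larger when $b$ is large and $t$ is small. ◇

**Theorem 4:** *Let $\epsilon\le e^{-3/2}$. Every Poisson experiment with $\sigma=1$ and $I<\infty$ satisfies (9). Moreover, $U(b)/\sqrt b$ is nonincreasing and tends to $\kappa$ as $b\to\infty$, so $\kappa$ cannot be increased.*

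Proof: The last inequality in (9) is a case of Theorem 3. For the others, take $V=z$ in (A10). By Lemma 2(iii), $R'$ is convex. Hence
$$S(\rho)=R(\rho)/\rho=\int_0^1R'(v\rho)\,dv$$
is convex, with $S(0)=0$. The probability measure $\rho\,d\nu$ has mean $I$, so Jensen's inequality gives
$$\int R\,d\nu=\int S(\rho)\,\rho\,d\nu\ge S(I)=b_*R(I).$$
The right side is the integral of $R$ against $b_*\delta_I$, the intensity of the count with background $b_*$. By (A10), $E_0z(K)\ge U(b_*)$.

Next consider the counts $\nu=\rho^{-2}\delta_\rho$. They have $b=\rho^{-2}$, $\sigma=\sqrt b$ and unit information, and their expected limit is $U(b)/\sqrt b$. For them $\int R\,d\nu=S(\rho)/\rho$, which is nondecreasing in $\rho$. By (A10), $U(b)/\sqrt b$ is nonincreasing in $b$.

By (A8), as $b\to\infty$ the limits in these counts converge in distribution to the limit in the continuous example with unit variance. That limit is $x+\Phi^{-1}[1-\epsilon\Phi(x)]$. Since $\Phi(x)$ is uniform, its mean is
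$$\int_0^1\Phi^{-1}(1-\epsilon v)\,dv=\kappa.$$

It remains to check uniform integrability. For $q\propto(b+\theta)^ne^{-\theta}$, integrating $[\theta(b+\theta)q]'$ over $[0,\infty)$ gives
$$\langle\theta^2\rangle=(n-b+2)\langle\theta\rangle+b.$$
Hence $\epsilon z\le\langle\theta\rangle\le|n-b|+2+\sqrt b$. Thus $z/\sqrt b$ has a bounded second moment for $b\ge1$, and $U(b)/\sqrt b\to\kappa$. In particular, $U(b_*)\ge\kappa\sqrt{b_*}=\kappa/\sqrt I$. ◇

**Theorem 5:** *For every $0<\epsilon<1$, there is a Poisson experiment with three mark values such that merging two of them strictly decreases $E_0\Lambda$.*

Proof: Let $K_n=(1+\theta)^ne^{-\theta}$, and put $\Lambda_n(a)=\Lambda((a+\theta)K_n)$ for $a\ge0$. We first show that $\Lambda_n'(0)\ge0$, with strict inequality for $n\ge1$.

At $a=0$ we have $q(0)=0$, so $\ell>0$ and $q(\ell)=q(u)$. Hence $q'/q$ has conditional mean zero both on $J$ and on $J^c$. In the variable $y=1/\theta$,
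$$\frac{q'}q=y+\frac{ny}{1+y}-1.$$
This is increasing and concave in $y$, and strictly concave if $n\ge1$. Let $\chi$ be the affine function of $y$ that agrees with it at the two ends of $J$. As in Lemma 3, $\langle\chi\mid J\rangle\le0\le\langle\chi\mid J^c\rangle$, with strict inequalities if $n\ge1$. Thus $\langle1/\theta\mid J^c\rangle\ge\langle1/\theta\mid J\rangle$, strictly if $n\ge1$. The assertion follows from (A6).

We next bound the derivative for $a>0$. By (A6) and (A9),
$$|\Lambda_n'(a)|\le\frac{\langle1/(a+\theta)\rangle}{q(u)},\qquad \Big\langle\frac1{a+\theta}\Big\rangle=\frac{\int K_n}{\int(a+\theta)K_n}\le1.$$
Since $q\le q(u)$ on $[0,\ell)$, (A1) gives
$$\epsilon\le q(u)\,[\ell+1/\eta(u)]\le q(u)\,(\ell+\Lambda/c).$$
Markov's inequality gives $\ell\le(n+2)/(1-\epsilon)$ and $\Lambda\le(n+2)/\epsilon$. So $|\Lambda_n'(a)|$ is at most a constant times $n+2$, uniformly in $a$.

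Let $n$ be Poisson with mean 1. By dominated convergence, $E\Lambda_n(a)$ has a strictly positive derivative at $a=0$. Consequently the continuous function
$$H(\rho)=E\,\Lambda((1+\rho\theta)K_n)=E\Lambda_n(1/\rho),\qquad\rho>0,$$
exceeds its limit at infinity for all large $\rho$. A non-negative concave function on $(0,\infty)$ is nondecreasing, so $H$ is not concave. There are therefore $\rho_1,\rho_2>0$, with midpoint $\bar\rho$, such that
$$\Delta=\tfrac12[H(\rho_1)+H(\rho_2)]-H(\bar\rho)>0.$$

Take the three-channel experiment $\nu_2=\delta_1+\frac t2(\delta_{\rho_1}+\delta_{\rho_2})$. Merging its last two channels gives $\nu_1=\delta_1+t\,\delta_{\bar\rho}$, with the same $b$ and $\sigma$. If these channels contain no event, the two intervals coincide. The case of one event contributes $t\Delta+o(t)$ to $E_0\Lambda(K_2)-E_0\Lambda(K_1)$, where $K_1$ and $K_2$ now denote the likelihood ratios of the two experiments. By (A9), two or more events contribute $O(t^2)$. The difference is therefore positive for small $t$. ◇
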